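\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}

\title[Exact Consensus Radius with Periodic Observer-Type Protocols]
{The Exact Consensus Radius of Discrete-Time Multi-Output Agents
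with Periodic Observer-Type Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies identical, stabilizable and detectable discrete-time
agents with state matrix $A$ and any number $q$ of independent outputs,
coupled over a fixed but unknown directed graph. In the rank-one case, the
observer-type protocol of Li, Duan and Chen admits any disk of radius
$\delta<1/M(A)$ about the origin in its consensus region, where $M(A)$ is
the Mahler measure. Here the same protocol is used with a real periodic
observer gain. It is shown that such a gain can achieve consensus on all
graphs whose non-one eigenvalues have modulus at most $\delta$ if and only if
\[
\delta\,\max\{\rho(A),\,M(A)^{1/q}\}<1,
\]
where $\rho(A)$ is the spectral radius. No further assumption is made on the
eigenvalues, the Jordan structure or the output matrix. If the left side
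exceeds one, then no linear protocol succeeds that is common to all agents
and uses a $q$-dimensional relative signal per step, whatever its order and
time dependence. An example with three states shows that the threshold can be
strictly larger than that of all time-invariant protocols of this kind. The
corresponding thresholds for undirected graphs and for periodic state
feedback are also found, and the result is applied to formation control.
\end{abstract}

\maketitle

\section{Introduction}

A network of unstable discrete-time agents can agree only if its graph mixes
information fast enough. In \cite{ldc}, Li, Duan and Chen express this
trade-off by a consensus region, the set in which the non-one eigenvalues of
the row-stochastic matrix of the graph are allowed to lie. For neutrally
stable agents their observer-type protocol has the open unit disk as such a
region, which extends \cite{tuna}. For exponentially unstable agents,
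\cite[Theorem 5.2]{ldc} provides a disk of any radius $\delta<1/M(A)$ under a
rank-one assumption,\footnote{The assumption is stated there for the input
matrix. The Riccati equation in the proof involves only $A$ and $C$, so the
relevant rank is that of the output matrix.} where $M(A)$ is the product of
the moduli of the eigenvalues of $A$ outside the unit circle. In \cite{yx},
the Mahler measure is shown to give a necessary and sufficient condition for
single-input agents on undirected graphs, and relative output feedback is
treated in \cite{yx2}. A dynamic filter relaxes the undirected condition in
\cite{gml}. Riccati designs for several inputs are given in \cite{hylx}, and
further solvability conditions for directed graphs in \cite{sszl}. Agents
with $\rho(A)\le1$ are synchronized on all graphs with a spanning tree in
\cite{nlss}, by an exchange of internal protocol states. Periodic Chebyshev
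gains are used for single integrators in \cite{ycz}, and time-varying gains
give finite-time consensus of integrator chains on a known graph in
\cite{dyc}. For exponentially unstable agents with several outputs, these
works leave a gap between the sufficient and the necessary conditions.

This paper closes the gap for the protocol of \cite{ldc} with a periodic
observer gain. The order of the protocol and the signals that are exchanged
stay the same. For every stabilizable and detectable agent with $q$
independent outputs, the supremum of the achievable radii is
\begin{equation}\label{star}
\delta^*=\frac{1}{\max\{\rho(A),\,M(A)^{1/q}\}}.
\end{equation}
This exceeds $1/M(A)$ whenever $q\ge2$ and $A$ has at least two eigenvalues
outside the unit circle. It depends on $C$ only through its rank. In
particular, the full exponent $1/q$ is gained even when all the unstable
modes are visible in only one of the outputs.

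More precisely, it is first shown that no common linear protocol using a
$q$-dimensional relative signal per step can go beyond \eqref{star}, even if
it is time-varying and of arbitrary order. The gain is then constructed. The
agent is reduced, up to an exponentially small error, to $q$ single-output
cascades. The outputs of lightly loaded cascades are lent to the heavily
loaded ones as relays, so that up to $q$ modes are contracted at once while
the closed loop stays triangular. Time variation cannot be dispensed with:
for an agent with three states and two outputs, a gain of period three
handles every $\delta<1/\sqrt8$, whereas all time-invariant protocols in the
above class need $\delta<1/4$. The same construction gives the exact
thresholds for undirected graphs and for periodic multi-input state feedback.

Several ingredients come from earlier work. The reduction to a one-parameter
family of matrices is that of \cite{ldc}. The upper bound combines a
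determinant argument, as in \cite{yx}, with Bernstein's inequality. That
periodic controllers can enlarge gain margins goes back to \cite{kpt}. Time
sharing among modes and rotating coordinates are standard in control under
data-rate constraints \cite{ne,tm}, and the Mahler measure is divided among
several channels in \cite{qgc}. The schedule below is an open-shop schedule
\cite{gs}. The cascade form is a time-varying relative of Luenberger's form
\cite{lue}, obtained with skew polynomials \cite{ore}. What is added here is
the relay, which is realized inside the observer without extra states, and
the reduction that makes it available for every real detectable pair.

Section 2 fixes the notation and the problem. Section 3 bounds the consensus
regions of general linear protocols. Agents in cascade form are treated in
Section 4, and general agents in Section 5, which contains the main theorem.
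Section 6 deals with formations, and Section 7 gives conclusions.

\section{Notations and Preliminaries}

The spectral norm is denoted by $\|\cdot\|$, the spectral radius by
$\rho(\cdot)$, the Kronecker product by $\otimes$, and the all-ones vector by
$\mathbf{1}$. A matrix is Schur stable if its spectral radius is less than
one. If $A\in\R^{n\times n}$ has eigenvalues $\lambda_1,\dots,\lambda_n$,
listed with multiplicity, and $m\ge1$, put
\[
M(A)=\prod_{i=1}^n\max\{1,|\lambda_i|\},\qquad
\mu_m(A)=\max\{\rho(A),\,M(A)^{1/m}\}\ge1 .
\]

A weighted directed graph $\cG$ on $N\ge2$ nodes is described by a
row-stochastic matrix $\cD=(d_{ij})$ with positive diagonal. For $i\ne j$,
$d_{ij}>0$ means that node $i$ receives information from node $j$. The graph
is undirected if $\cD$ is symmetric. All graphs are constant in time and
contain a directed spanning tree. Then $1$ is a simple eigenvalue of $\cD$,
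and the others, denoted by $\sigma_2,\dots,\sigma_N$, have modulus less than
one; see \cite[Section 2]{ldc}. For $\Omega\subset\mathbf{C}$, let
$\Gamma(\Omega)$ be the set of such graphs, of all sizes, with
$\sigma_2,\dots,\sigma_N\in\Omega$. Two kinds of sets are of interest, each
with a constant $\kappa(\Omega)\in(0,1)$:
\begin{align}
\Omega&=\{\sigma:|\sigma|\le\delta\},\quad 0<\delta<1, &
\kappa(\Omega)&=\delta;\label{disk}\\
\Omega&=[\alpha,\beta],\quad -1<\alpha<\beta<1, &
\kappa(\Omega)&=\frac{\sqrt{1-\alpha}-\sqrt{1-\beta}}
{\sqrt{1-\alpha}+\sqrt{1-\beta}}.\label{interval}
\end{align}
In case \eqref{disk}, $\Gamma(\Omega)$ is the class $\Gamma_{\le\delta}$ of
\cite{ldc}. The abbreviation $s=1-\sigma$ is used throughout.

\subsection{Problem Formulation}

The agents are
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i=x_i(k)\in\R^n$, $x_i^+=x_i(k+1)$, and $C\in\R^{q\times n}$ has
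rank $q\ge1$. Dependent outputs can always be discarded. The protocol is
\begin{equation}\label{obs}
v_i^+=(A+BK)v_i+L(k)\sum_{j=1}^Nd_{ij}\bigl[C(v_i-v_j)-(y_i-y_j)\bigr],
\qquad u_i=Kv_i,
\end{equation}
with $v_i\in\R^n$ and real gains $K$ and $L(k)$. For constant $L$ it is the
protocol of \cite{ldc}.

\begin{definition}
A protocol achieves \emph{state consensus} on $\cG$ if $x_i(k)-x_j(k)\to0$
for all $i,j$ and all initial states. It \emph{solves the consensus problem}
on $\cG$ if, in addition, $v_i(k)-v_j(k)\to0$. It does so with respect to a
class of graphs if it does so on each graph of the class.
\end{definition}

Define $\Phi(0,\sigma)=I$ and
\[
\Phi(k+1,\sigma)=\bigl(A+(1-\sigma)L(k)C\bigr)\Phi(k,\sigma).
\]
The decomposition of \cite{ldc} carries over to time-varying gains as follows.

\begin{lemma}\label{decomp}
Let $A+BK$ be Schur stable. If $\Phi(k,\sigma)\to0$ uniformly on a
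neighborhood of $\{\sigma_2,\dots,\sigma_N\}$, then \eqref{obs} solves the
consensus problem on $\cG$. This is the case if $L$ has period $\tau$ and
$\Phi(\tau,\sigma_i)$ is Schur stable for $i=2,\dots,N$.
\end{lemma}

\begin{proof}
With $e_i=v_i-x_i$, stacked into a vector $e$, one has
\[
e^+=\bigl(I\otimes A+(I-\cD)\otimes L(k)C\bigr)e,\qquad
x_i^+=(A+BK)x_i+BKe_i .
\]
Let $\widetilde\cD$ be the map induced by $\cD$ on
$\R^N/\R\mathbf{1}$. Its eigenvalues are $\sigma_2,\dots,\sigma_N$. Modulo the
vectors with $e_1=\dots=e_N$, the transition matrix of $e$ is
\[
\frac1{2\pi\mathrm{i}}\oint(\sigma I-\widetilde\cD)^{-1}\otimes
\Phi(k,\sigma)\,d\sigma,
\]
where the contour consists of small circles about these eigenvalues. Hence
$e_i-e_j\to0$. Since $A+BK$ is Schur stable, $x_i-x_j\to0$, and then
$v_i-v_j\to0$. In the periodic case, some power of $\Phi(\tau,\sigma)$ has norm
less than $1/2$ at every $\sigma_i$, and therefore near these points. This
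gives the uniform convergence.
\end{proof}

\section{Limits on Discrete-Time Consensus Regions}

\begin{definition}
The \emph{consensus region} of a gain $L$ of period $\tau$ is the set $\cS$ of
all $\sigma\in\mathbf{C}$ for which $\Phi(\tau,\sigma)$ is Schur stable.
\end{definition}

By Lemma \ref{decomp}, the aim is to have $\Omega\subset\cS$. This section
shows when that is impossible, even for the much larger class of protocols
\begin{equation}\label{gen}
\begin{aligned}
\eta_i&=\sum_{j=1}^Nd_{ij}\bigl[H_1(k)(y_i-y_j)+H_2(k)(v_i-v_j)\bigr]\in\R^m,\\
v_i^+&=A_c(k)v_i+B_c(k)\eta_i,\qquad u_i=C_c(k)v_i+D_c(k)\eta_i .
\end{aligned}
\end{equation}
The dimension of $v_i$ is arbitrary. The coefficients are arbitrary real
sequences that depend neither on $i$ nor on the graph. Protocol \eqref{obs}
has this form with $m=q$, and so does its combination with any dynamic
filter. Two classical facts are needed.

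\begin{lemma}\label{poly}
Let $\Omega$ be as in \eqref{disk} or \eqref{interval}.
\begin{itemize}
\item[a)] {\rm(Bernstein \cite[Theorem 5.5.7]{ran})} A polynomial $f$ of degree
at most $l$ satisfies $|f(1)|\le\kappa(\Omega)^{-l}\max_\Omega|f|$.
\item[b)] {\rm(Leja \cite{leja,kli})} If a family of polynomials is bounded at
each point of $\Omega$, then for every $\varepsilon>0$ there is a constant $c$
such that $\max_\Omega|f|\le c(1+\varepsilon)^{\deg f}$ for all nonzero $f$ in
the family.
\end{itemize}
\end{lemma}

\begin{theorem}\label{converse}
Let $\Omega$ be as in \eqref{disk} or \eqref{interval}. If a protocol
\eqref{gen} achieves state consensus with respect to $\Gamma(\Omega)$, then
$\kappa(\Omega)\mu_m(A)\le1$. If it is periodic and solves the consensus
problem with respect to $\Gamma(\Omega)$, then $\kappa(\Omega)\mu_m(A)<1$. In
case \eqref{interval}, only the undirected graphs in $\Gamma(\Omega)$ are
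needed.
\end{theorem}

\begin{proof}
Every $\sigma\in\Omega$ is an eigenvalue of a graph in $\Gamma(\Omega)$. In
case \eqref{interval}, take $N=2$ and $d_{12}=d_{21}=(1-\sigma)/2$. In case
\eqref{disk}, take $N=2r+1$ and the circulant matrix
\[
d_{ij}=\frac1N\Bigl(1+2\,\mathrm{Re}\sum_{l=1}^r\sigma^l
e^{2\pi\mathrm{i}\,l(i-j)/N}\Bigr).
\]
Its rows sum to one, and its other eigenvalues are $\sigma^l$ and
$\bar\sigma^l$, $1\le l\le r$. Comparison with the Poisson kernel gives
$Nd_{ij}\ge\frac{1-|\sigma|}{1+|\sigma|}-\frac{2|\sigma|^{r+1}}{1-|\sigma|}$,
which is positive for large $r$.

Let $\Psi(k,\sigma)$ be the transition matrix, from time $0$ to time $k$, of
$\cA+(1-\sigma)\cB\cC$, where
\[
\cA=\begin{bmatrix}A&BC_c\\0&A_c\end{bmatrix},\qquad
\cB=\begin{bmatrix}BD_c\\B_c\end{bmatrix},\qquad
\cC=\begin{bmatrix}H_1C&H_2\end{bmatrix}.
\]
Let $X(k,\sigma)$ be its upper left $n\times n$ block, so that $X(k,1)=A^k$.
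If $\omega$ is an eigenvector of $\cD$ for $\sigma\ne1$, then the real and
imaginary parts of $\omega\otimes\Psi(k,\sigma)Z$ are closed-loop
trajectories for every $Z$. The entries of $\omega$ are not all equal. Thus
state consensus forces $X(k,\sigma)\to0$ for each $\sigma\in\Omega$, and
solving the consensus problem forces $\Psi(k,\sigma)\to0$.

The entries of $X(k,\sigma)$ have degree at most $k$ in $\sigma$. Since
$\cB\cC$ has rank at most $m$, every minor of $\cA+(1-\sigma)\cB\cC$ has
degree at most $m$. By the Cauchy--Binet formula, every minor of
$X(k,\sigma)$ has degree at most $mk$. Let $j$ be the number of eigenvalues of
$A$ outside the unit circle. If $j=0$, then $\mu_m(A)=1$ and there is nothing
to prove. Otherwise, put $c_k=\max_\Omega\|X(k,\sigma)\|$. Apply Lemma
\ref{poly}a) to $X$ and to its $j$-th exterior power, each multiplied on both
sides by unit vectors. This gives
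\begin{equation}\label{two}
\rho(A)^k\le\|A^k\|\le\kappa(\Omega)^{-k}c_k,\qquad
M(A)^k\le\|\textstyle\bigwedge^jA^k\|\le\kappa(\Omega)^{-mk}c_k^{\,j}.
\end{equation}
Under state consensus, Lemma \ref{poly}b) yields $\limsup c_k^{1/k}\le1$, and
the first assertion follows. Under the second hypothesis, with period $\tau$,
the matrix $\Psi(\tau,\sigma)$ is Schur stable on the compact set $\Omega$.
One of its powers then has norm less than one on all of $\Omega$. So $c_k<1$
for some $k\ge1$, and \eqref{two} gives the strict inequality.
\end{proof}

Time-invariant protocols may stay well below this bound.

\begin{example}\label{ex1}
Let
\[
A=\begin{bmatrix}2&1&0\\0&-2&0\\0&0&2\end{bmatrix},\qquad B=I_3,\qquad
C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},
\]
so that $M(A)=8$ and $\mu_2(A)=\sqrt8$. If a time-invariant protocol
\eqref{gen} with $m=2$, of any order, solves the consensus problem with
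respect to $\Gamma_{\le\delta}$, then $\delta<1/4$.

The argument is of the interpolation type familiar from gain margin problems.
Put $\cA_0=\cA+\cB\cC$. By the preceding proof, $\cA_0-\sigma\cB\cC$ is Schur
stable for $|\sigma|\le\delta$. The $2\times2$ matrix
$Y(w)=-\delta\,\cC(I-w\cA_0)^{-1}\cB$ is holomorphic for $|w|\le1$, and
\[
\det\bigl(I-w(\cA_0-\sigma\cB\cC)\bigr)
=\det(I-w\cA_0)\det\bigl(I-w\sigma\delta^{-1}Y(w)\bigr).
\]
Hence $\rho(Y(w))<1$ for $|w|=1$. The maximum principle, applied to a high
power of $Y$, extends this to $|w|\le1$. Let $x$ be an eigenvector of $A$ for
$\lambda=\pm2$, and let $Z=[x^T,0]^T$. Then
$(\lambda I-\cA_0)Z=-\cB\cC Z$, so $\cC Z\neq0$ and
$Y(1/\lambda)\cC Z=\lambda\delta\,\cC Z$. The eigenspace for $\lambda=2$ has
dimension two. Therefore $Y(1/2)=2\delta I$, $2\delta<1$, and $-2\delta$ is an
eigenvalue of $Y(-1/2)$. The function
\[
\frac{2-w}{2w-1}\,\bigl(Y(w)-2\delta I\bigr)\bigl(I-2\delta Y(w)\bigr)^{-1}
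\]
is holomorphic for $|w|\le1$. Its spectral radius is less than one on the
circle, and hence inside. At $w=-1/2$ it has the eigenvalue
$5\delta/(1+4\delta^2)$. Thus $(1-4\delta)(1-\delta)>0$, that is,
$\delta<1/4$.
\end{example}

\section{Networks with Agents in Cascade Form}

This section constructs the gain for a special class of time-varying pairs.
Fix a compact set $\Omega\subset\mathbf{C}$. Let $X(k,\sigma)$, $k\ge0$, be
matrices that are continuous in $\sigma\in\Omega$ or independent of $\sigma$,
and put
\[
\operatorname{gr}(X)=\limsup_{k\to\infty}\ \max_{\sigma\in\Omega}
\|X(k,\sigma)\|^{1/k}.
\]
Call $X$ \emph{tempered} if $\operatorname{gr}(X)\le1$, and
\emph{exponentially small} if $\operatorname{gr}(X)<1$. Sums, products and
time shifts of tempered sequences are tempered. A tempered sequence times an
exponentially small one is exponentially small.

\begin{definition}
A \emph{cascade pair} $(\hat A(k),\hat C)$ consists of $q$ blocks of sizes
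$n_1,\dots,n_q\ge1$, with $\sum_tn_t=n$. Its equations $w^+=\hat Aw$,
$y=\hat Cw$ read
\[
w_{t,j}^+=a_{t,j}w_{t,j}+w_{t,j+1},\qquad y_t=w_{t,1}
\qquad(1\le t\le q,\ 1\le j\le n_t),
\]
where $w_{t,n_t+1}=0$ and $a_{t,j}(k)=h_{t,j}\,g_{t,j}(k+1)/g_{t,j}(k)$. Here
$h_{t,j}\in\R$, and $g_{t,j}$ is a real sequence without zeros such that
$g_{t,j}$ and $1/g_{t,j}$ are tempered.
\end{definition}

In this section $y_t$ is thus a scalar output of one system. The $n$ pairs
$(t,j)$ are called \emph{modes}, and are also numbered by a single index $i$.
Let $z$ be the forward shift, $(zy)(k)=y(k+1)$. An \emph{operator} of order at
most $l$ is a sum $\sum_{j=0}^lf_j(k)z^j$ with real tempered coefficients.
Products of operators are compositions, and do not commute in general. Put
\[
\Delta_{t,j}=z-a_{t,j},\qquad
\Pi_{t,j}=\Delta_{t,n_t}\cdots\Delta_{t,j+1}\quad(0\le j<n_t),\qquad
\Pi_{t,n_t}=1 .
\]

\begin{lemma}\label{inject}
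Let $N_{tu}$, $1\le t,u\le q$, be operators of order at most $n_t-1$. There is
a real tempered gain $\hat L(k)$ such that, for every $s$, every solution of
\begin{equation}\label{hatloop}
w^+=(\hat A+s\hat L\hat C)w
\end{equation}
satisfies $\Pi_{t,0}\,y_t=s\sum_uN_{tu}y_u$, $1\le t\le q$, from its initial
time on. The initial time is arbitrary.
\end{lemma}

\begin{proof}
If $\ell_{t,j,u}(k)$ are the entries of $\hat L(k)$, then \eqref{hatloop} reads
\begin{equation}\label{rows}
\Delta_{t,j}w_{t,j}=w_{t,j+1}+s\sum_u\ell_{t,j,u}\,y_u .
\end{equation}
Apply $\Pi_{t,j}$ and sum over $j$. The sum telescopes to
$\Pi_{t,0}y_t=s\sum_u\sum_j\Pi_{t,j}\,\ell_{t,j,u}\,y_u$. The operator
$\Pi_{t,j}\,\ell_{t,j,u}$ has leading term
$\ell_{t,j,u}(k+n_t-j)z^{n_t-j}$. So the equation
$\sum_j\Pi_{t,j}\,\ell_{t,j,u}=N_{tu}$ can be solved successively for
$j=1,\dots,n_t$, using only sums, products and shifts. The finitely many
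values left undetermined are set to zero.
\end{proof}

\begin{lemma}\label{perturb}
Let $U(k,\sigma)$ be tempered and lower triangular of size $n$. Suppose that
its diagonal entries have period $P$ in $k$ and satisfy
$\prod_{k=0}^{P-1}|u_{ii}(k,\sigma)|\le\gamma^P$ on $\Omega$. If $E(k,\sigma)$
is exponentially small, then the transition matrix $\Psi(k,\sigma)$ of $U+E$
satisfies $\operatorname{gr}(\Psi)\le\gamma$.
\end{lemma}

\begin{proof}
Let $0<\eta<1$ and multiply the $i$-th coordinate by $\eta^{ik}$. This
multiplies the entry $(i,j)$ by $\eta^{i(k+1)-jk}$. The entries of $U$ below
the diagonal become exponentially small, and $E$ remains so if $\eta$ is close
to one. The new diagonal of $U$ is bounded. Hence the product over the $l$-th
period has norm at most $\gamma^P+o(1)$ as $l\to\infty$, uniformly on $\Omega$.
In the old coordinates, $\operatorname{gr}(\Psi)\le\gamma\eta^{-n}$. Now let
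$\eta\to1$.
\end{proof}

The design uses a number $\kappa\in(0,1)$ and a polynomial $p$ such that
\begin{equation}\label{p}
p(\sigma)=\prod_{l=1}^d(1-\bar\nu_ls),\quad d\ge1,\quad \bar\nu_l\in\R,
\qquad |p|\le\kappa^d\ \text{ on }\Omega .
\end{equation}
For the disk \eqref{disk}, one may take $p(\sigma)=\sigma$ and
$\kappa=\delta$. It also uses numbers $\rho_i\ge|h_i|$ such that
\begin{equation}\label{load}
\kappa\max_i\rho_i<1,\qquad \kappa^q\prod_{i=1}^n\max\{1,\rho_i\}<1 .
\end{equation}

\begin{algorithm}\label{alg1}
Given a cascade pair and data satisfying \eqref{p} and \eqref{load}, construct
$\hat L(k)$ as follows.
\begin{itemize}
\item[1)] \emph{Demands.} Put
$\chi_i=\log\max\{1,\rho_i\}/\log(1/\kappa)$, so that $\chi_i<1$ and
$\sum_i\chi_i<q$. Take an integer $Q\ge n/(q-\sum_i\chi_i)$ and let
$Q_i=\lfloor Q\chi_i\rfloor+1$. Then $Q_i\le Q$, $\sum_iQ_i\le qQ$ and
$\rho_i\kappa^{Q_i/Q}<1$. Choose a large integer $b$ and $\gamma\in(0,1)$ such
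that, with $P=Q(bd+2n)$,
\begin{equation}\label{gamma}
\rho_i^P\kappa^{Q_ibd}\le\gamma^P,\qquad i=1,\dots,n .
\end{equation}
This step depends only on the $\rho_i$ and on $q,\kappa,d$.

\item[2)] \emph{Schedule.} Call block $t$ a \emph{donor} if
$\sum_jQ_{t,j}\le Q$, and a \emph{receiver} otherwise. Form a bipartite
multigraph between the modes and the $q$ outputs, with $Q_i$ edges at mode
$i$. All edges of a donor go to its own output. Exactly $Q$ edges of a
receiver go to its own output, and its other edges go to outputs of donors.
Since $\sum_iQ_i\le qQ$, this can be done with at most $Q$ edges at each
output. By K\"onig's theorem \cite[Section 5.3]{die}, the edges of a bipartite
multigraph of maximum degree at most $Q$ split into $Q$ matchings. Cut time
into \emph{slots} of length $bd+2n$, and assign these matchings to the slots
cyclically. In a given slot, a mode is \emph{served} if it is matched. A donor
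is \emph{lent} to a receiver $r$ if its output is matched to a mode of $r$.

\item[3)] \emph{Target operators.} In a slot where mode $i$ is served, let
$\nu_i(k)$ run $b$ times through $\bar\nu_1,\dots,\bar\nu_d$ during the middle
$bd$ steps. In the first $n$ and the last $n$ steps, and in all other slots,
let $\nu_i(k)=0$. Put
\[
\Delta_{t,j}(s)=z-a_{t,j}(1-s\nu_{t,j}),\qquad
F_t(s)=\Delta_{t,n_t}(s)\cdots\Delta_{t,1}(s)=\sum_{l=0}^{n_t}s^lF_{t,l}.
\]
Then $F_{t,0}=\Pi_{t,0}$, and $F_{t,l}$ has order at most $n_t-l$.

\item[4)] \emph{Relays.} For each slot and each receiver $r$, list the donors
lent to $r$ as $t_1<\dots<t_c$, and put $t_0=r$. Note that $c+1\le n_r$.
Throughout the slot, set $\varrho_{t_l}=y_{t_{l-1}}$ for $1\le l\le c$. For
every block $t$ that is not lent in the slot, set $\varrho_t=0$.

\item[5)] \emph{Gain.} By Lemma \ref{inject}, choose $\hat L$ so that, for
donors $t$ and receivers $r$,
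\begin{align}
F_{t,0}\,y_t&=-sF_{t,1}\,y_t+s\,\Pi_{t,1}\,\varrho_t,\label{donor}\\
F_{r,0}\,y_r&=-sF_{r,1}\,y_r
-s\sum_{l=1}^{c}F_{r,l+1}\,\Delta_{t_1,1}\cdots\Delta_{t_l,1}\,y_{t_l}.
\label{receiver}
\end{align}
At time $k$, the list $t_1,\dots,t_c$ in \eqref{receiver} is that of the slot
containing $k$. The lemma applies because $\Pi_{t,1}$ has order $n_t-1$ and
$(n_r-l-1)+l=n_r-1$.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{cascade}
Let $\hat L$ and $\gamma$ be given by Algorithm \ref{alg1}. For every
exponentially small $E(k)$, the transition matrix $\hat\Phi(k,\sigma)$ of
$\hat A+E+s\hat L\hat C$ satisfies $\operatorname{gr}(\hat\Phi)\le\gamma$.
\end{proposition}

\begin{proof}
The proof finds tempered coordinates in which \eqref{hatloop} is triangular.
The idle steps at the ends of the slots give the following property:
\begin{quote}
(W) If $\nu_i(k')\ne0$ for some $k'$ with $k\le k'\le k+n-1$, then the times
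$k,\dots,k+n$ lie in one slot, and mode $i$ is served in that slot.
\end{quote}
Each term of $F_{t,l}$ at time $k$ contains $l$ factors $\nu_{t,j}(k')$, with
distinct $j$ and with times $k'$ in this range. In any slot, at most one mode
of a donor is served, and at most $c+1$ modes of a receiver. Hence $F_{t,l}=0$
for donors $t$ and $l\ge2$. Likewise, the coefficients of $F_{r,l}$ at time
$k$ vanish for receivers $r$ and $l\ge c+2$.

For a solution of \eqref{hatloop}, define
\[
\xi_{t,1}=y_t,\qquad \xi_{t,2}=\Delta_{t,1}(s)\xi_{t,1}-s\varrho_t,\qquad
\xi_{t,j+1}=\Delta_{t,j}(s)\xi_{t,j}\quad(2\le j\le n_t).
\]
Equivalently, for $1\le j\le n_t$,
\begin{equation}\label{xi}
\xi_{t,j}^+=a_{t,j}(1-s\nu_{t,j})\xi_{t,j}+\xi_{t,j+1}+
\begin{cases}s\varrho_t,&j=1,\\0,&j\ge2.\end{cases}
\end{equation}
To close this system, the terms $\xi_{t,n_t+1}$ must be computed.

Let $t$ be a donor. It is never lent in a slot where one of its modes is
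served. By (W), every term of
$\Delta_{t,n_t}(s)\cdots\Delta_{t,2}(s)\varrho_t$ that contains a factor
$\nu_{t,j}$ vanishes, so this expression equals $\Pi_{t,1}\varrho_t$. Then
\eqref{donor} gives
\[
\xi_{t,n_t+1}=F_t(s)y_t-s\,\Pi_{t,1}\varrho_t=0 .
\]
Call the $\xi_{t,j}$ with $t$ a donor and $2\le j\le n_t$ the \emph{upper
coordinates}. By \eqref{xi}, they obey an autonomous triangular system. If
$n_t=1$, then $\xi_{t,2}=0$.

Let $r$ be a receiver. In a slot with list $t_1,\dots,t_c$, no mode of these
donors is served. Thus
$\Delta_{t_l,1}y_{t_l}=sy_{t_{l-1}}+\xi_{t_l,2}$ throughout the slot. By
induction on $l$,
\begin{equation}\label{relay}
\Delta_{t_1,1}\cdots\Delta_{t_l,1}\,y_{t_l}
=s^ly_r+\sum_{j=1}^ls^{l-j}\Delta_{t_1,1}\cdots\Delta_{t_{j-1},1}\,\xi_{t_j,2}
\end{equation}
at each time $k'$ for which $k',\dots,k'+l-1$ lie in the slot. At time $k$,
the operator $F_{r,l+1}$ evaluates its argument only at times
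$k\le k'\le k+n_r-l-1$. If it has a nonzero coefficient at time $k$, then (W)
shows that \eqref{relay} holds at all these times. So \eqref{relay} may be
substituted into \eqref{receiver}. The terms $s^{l+1}F_{r,l+1}y_r$ complete
$F_r(s)y_r$, and
\[
\xi_{r,n_r+1}=F_r(s)y_r=-\sum_{l=1}^c\sum_{j=1}^l
s^{l-j+1}F_{r,l+1}\,\Delta_{t_1,1}\cdots\Delta_{t_{j-1},1}\,\xi_{t_j,2}.
\]
Since the upper coordinates are autonomous, $\xi_{r,n_r+1}(k)$ is a linear
combination of the upper coordinates at time $k$, with tempered coefficients.

Now order the $n$ coordinates $\xi_{t,j}$, $1\le j\le n_t$, as follows. First
come the upper coordinates, by decreasing $j$. Next come the coordinates of
the receivers, by decreasing $j$. Last come the coordinates $\xi_{t,1}$ of the
donors, by increasing $t$. A nonzero $\varrho_t$ is the first coordinate of a
receiver or of a donor with a smaller index. Therefore \eqref{xi} becomes
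$\xi^+=U(k,\sigma)\xi$, where $U$ is tempered and lower triangular at all
times, with diagonal entries $a_i(1-s\nu_i)$.

It remains to check that $\xi$ is a system of coordinates. By its definition,
$\xi(k)$ is a tempered combination of $y(k),\dots,y(k+n-1)$. Using
\eqref{hatloop}, one gets $\xi(k)=G(k,\sigma)w(k)$ with $G$ tempered.
Conversely, \eqref{rows} expresses $w(k)$ as a tempered combination of
$y(k),\dots,y(k+n-1)$. Using $y_t=\xi_{t,1}$ and $\xi^+=U\xi$, one gets
$w(k)=\widetilde G(k,\sigma)\xi(k)$ with $\widetilde G$ tempered. All these
identities involve only times from $k$ on, and a solution may be started at
time $k$ from any vector. Hence $\widetilde GG=I$ and
\[
G(k+1,\sigma)\bigl(\hat A(k)+s\hat L(k)\hat C\bigr)G(k,\sigma)^{-1}
=U(k,\sigma).
\]

Finally, divide $\xi_i(k)$ by $g_i(k)$. The diagonal entries become
$h_i(1-s\nu_i(k))$. They have period $P$, and their product over a period is
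$h_i^Pp(\sigma)^{Q_ib}$. By \eqref{p} and \eqref{gamma}, its modulus is at most
$\gamma^P$ on $\Omega$. Both changes of coordinates are tempered, with tempered
inverses, so they leave $E$ exponentially small. Lemma \ref{perturb} completes
the proof.
\end{proof}

\begin{remark}
Each factor $s$ stands for one exchange over the graph. Serving $c+1$ modes of
one block at once requires terms up to $s^{c+1}$, while its own output supplies
only the first power. Identity \eqref{relay} obtains the higher powers by
passing that output through $c$ donors. The relayed signal is added to a
donor's first coordinate. This does no harm, because these coordinates come
last in the triangular order.
\end{remark}

\section{Networks with General Unstable Agents}

Every observable pair is, in suitable real coordinates, an exponentially small
perturbation of a cascade pair. It is essential that all $q$ blocks are
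nonempty, so that every output can act as a relay.

\begin{lemma}\label{normal}
Let $(A,C)$ be observable, with $C$ of full row rank $q$, and let
$0<\varepsilon<1$. There are a cascade pair $(\hat A(k),\hat C)$, an
exponentially small $E(k)$, real matrices $V(k)$ and real invertible matrices
$W(k)$ such that
\begin{equation}\label{conj}
W(k+1)A=\bigl(\hat A(k)+E(k)\bigr)W(k),\qquad V(k)C=\hat CW(k),
\end{equation}
and $\operatorname{gr}(W^{-1})\le\varepsilon^{-q}$. The modes can be numbered
so that $|h_i|\le|\lambda_i|$ for $i=1,\dots,n$.
\end{lemma}

\begin{proof}
\emph{Removal of rotations.} Let $A$ have $r\ge0$ distinct eigenvalues in the
open upper half-plane, with arguments $\theta=(\theta_1,\dots,\theta_r)$. Let
$J_l$ be the real matrix that acts as $\mathrm{i}$ on the generalized
eigenspace of the $l$-th of them, as $-\mathrm{i}$ on the conjugate space, and
as $0$ on the other generalized eigenspaces. Put
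$R(\varphi)=\exp(\sum_l\varphi_lJ_l)$ for $\varphi\in\R^r$. These matrices
commute with $A$ and with each other, and their entries are trigonometric
polynomials. The matrix $H=R(-\theta)A$ has real eigenvalues $\bar h_i$ with
$|\bar h_i|=|\lambda_i|$.

The real trigonometric polynomials in $\varphi$ form an integral domain. Let
$\F$ be its field of fractions, with $\F=\R$ if $r=0$. It has the automorphism
$f^+(\varphi)=f(\varphi+\theta)$. On the space of rows $\cM=\F^{1\times n}$,
define $zf=f^+A$. Then $z(gf)=g^+zf$ for $g\in\F$. A \emph{submodule} is an
$\F$-subspace invariant under $z$, and $\langle\cdot\rangle$ denotes the
submodule generated by a set. Choose a real $S$ such that $SHS^{-1}$ is lower
triangular. Then, row by row,
\[
z\bigl(SR(-\varphi)\bigr)=SR(-\varphi-\theta)A=(SHS^{-1})\,SR(-\varphi).
\]
So $\cM$ has a composition series whose factors are one-dimensional, the
$i$-th being spanned by an element $e$ with $ze=\bar h_ie$. By the
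Jordan--H\"older theorem, every chain of submodules refines to a composition
series with the same factors in some order.

\emph{Choice of outputs.} Every $q$-dimensional subspace $\cY\subset\cM$ has a
basis $c_1,\dots,c_q$ for which the submodules $\cM_0=0$ and
$\cM_t=\langle c_1,\dots,c_t\rangle$ increase strictly. Indeed, take a
submodule $\cN$ of codimension one in $\langle\cY\rangle$. It does not contain
$\cY$. Choose $c_q\in\cY\setminus\cN$, and apply induction to $\cY\cap\cN$,
which has dimension $q-1$ and generates a submodule of $\cN$. Take for $\cY$
the $\F$-span of the rows of $C$. Then $\cM_q=\cM$ by observability. Put
$n_t=\dim\cM_t-\dim\cM_{t-1}\ge1$.

\emph{Cascade coordinates.} Refine the chain to a composition series,
\[
\cM_t=\cN_{t,1}\supset\cN_{t,2}\supset\dots\supset\cN_{t,n_t+1}=\cM_{t-1}.
\]
Relabel the $\bar h_i$ so that $\cN_{t,j}/\cN_{t,j+1}$ is spanned by an element
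$e$ with $ze=\bar h_{t,j}e$. Set $f_{t,1}=c_t$, and suppose that
$\cN_{t,j}=\cM_{t-1}+\langle f_{t,j}\rangle$ for some $j\le n_t$. The class of
$f_{t,j}$ in this quotient is $g_{t,j}e$, with $0\ne g_{t,j}\in\F$. Put
\[
\bar a_{t,j}=\bar h_{t,j}\,g_{t,j}^+/g_{t,j},\qquad
f_{t,j+1}=zf_{t,j}-\bar a_{t,j}f_{t,j}\in\cN_{t,j+1}.
\]
The space $\F f_{t,j}+\cM_{t-1}+\langle f_{t,j+1}\rangle$ is a submodule, so it
equals $\cN_{t,j}$. Comparing dimensions gives
$\cN_{t,j+1}=\cM_{t-1}+\langle f_{t,j+1}\rangle$. The recursion therefore
continues, and it ends with $f_{t,n_t+1}\in\cM_{t-1}$.

The $f_{t,j}$, $1\le j\le n_t$, are the rows of a matrix $\bar W$ that is
invertible over $\F$. Let $\bar V$ be such that $\bar VC$ has rows
$c_1,\dots,c_q$. Then
\[
\bar W^+A=(\bar A+\bar E)\bar W,\qquad \bar VC=\hat C\bar W .
\]
Here $\bar A$ has the cascade pattern with diagonal $\bar a_{t,j}$, and the
block $(t,u)$ of $\bar E$ vanishes unless $u<t$.

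\emph{Evaluation.} If $f$ is a nonzero trigonometric polynomial, then
$\log|f|$ is integrable on the torus \cite[Chapter 3]{ew}. By translation
invariance, the measures of the sets
$\{\varphi:|\log|f(\varphi+k\theta)||>\eta k\}$ have a finite sum over $k$, for
each $\eta>0$. By the Borel--Cantelli lemma, for almost every $\varphi$ the
sequence $f(\varphi+k\theta)$ has no zeros, and both it and its reciprocal are
tempered. Fix one $\varphi$ with this property for the finitely many nonzero
numerators and denominators in $\bar W^{\pm1}$, $\bar V$, $\bar E$ and the
$g_{t,j}$. Evaluation at $\varphi+k\theta$ turns these objects into real
tempered sequences, and turns $f\mapsto f^+$ into the time shift.

\emph{Scaling.} Obtain $W(k)$ by multiplying row $(t,j)$ of $\bar W(k)$ by
$\varepsilon^{t(k+j-1)}$, and $V(k)$ by multiplying row $t$ of $\bar V(k)$ by
$\varepsilon^{tk}$. The superdiagonal ones of $\bar A$ are unchanged, and its
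diagonal becomes $\varepsilon^t\bar a_{t,j}$. This gives a cascade pair with
$h_{t,j}=\varepsilon^t\bar h_{t,j}$. The entries in block $(t,u)$ of $\bar E$
are multiplied by $O(\varepsilon^{(t-u)k})$, so they become exponentially
small. Thus \eqref{conj} holds, and
$\operatorname{gr}(W^{-1})\le\varepsilon^{-q}$.
\end{proof}

\begin{algorithm}\label{alg2}
Let $(A,B,C)$ be stabilizable and detectable. Let $\Omega$ be compact, and let
$p$ and $\kappa$ satisfy \eqref{p} and $\kappa\mu_q(A)<1$.
\begin{itemize}
\item[1)] Take any $K$ that makes $A+BK$ Schur stable.
\item[2)] In a Kalman decomposition, set the rows of $L$ that belong to the
unobservable part to zero. In steps 3)--5), $(A,C)$ denotes the observable
part.
\item[3)] Carry out step 1) of Algorithm \ref{alg1} with
$\rho_i=|\lambda_i|$, and choose $\varepsilon\in(0,1)$ with
$\gamma<\varepsilon^q$.
\item[4)] Apply Lemma \ref{normal}, complete Algorithm \ref{alg1} for the
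resulting cascade pair, and set $L(k)=W(k+1)^{-1}\hat L(k)V(k)$.
\item[5)] Choose $\tau\ge1$ with $\max_\Omega\|\Phi(\tau,\sigma)\|<1$, and
repeat $L(0),\dots,L(\tau-1)$ periodically.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{region}
Under its hypotheses, Algorithm \ref{alg2} can be carried out. It yields a
real periodic gain whose consensus region contains $\Omega$.
\end{proposition}

\begin{proof}
Passing to the observable part keeps the rank of $C$ and does not increase
$\mu_q(A)$, so \eqref{load} holds. For the gain of step 4), \eqref{conj} gives
\[
W(k+1)\bigl(A+sL(k)C\bigr)W(k)^{-1}=\hat A(k)+E(k)+s\hat L(k)\hat C .
\]
Hence $\Phi(k,\sigma)=W(k)^{-1}\hat\Phi(k,\sigma)W(0)$, and Proposition
\ref{cascade} yields $\operatorname{gr}(\Phi)\le\varepsilon^{-q}\gamma<1$. So
the integer $\tau$ in step 5) exists. For the full agent, $\Phi(\tau,\sigma)$
is block triangular. Its other diagonal block is the $\tau$-th power of the
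unobservable part of $A$, which is Schur stable by detectability.
\end{proof}

The main result now follows.

\begin{theorem}\label{main}
Let $(A,B,C)$ be stabilizable and detectable, with $C$ of rank $q\ge1$, and
let $\Omega$ be as in \eqref{disk} or \eqref{interval}. The following
statements are equivalent.
\begin{itemize}
\item[a)] $\kappa(\Omega)\max\{\rho(A),M(A)^{1/q}\}<1$.
\item[b)] For some constant $K$ and some real periodic $L(k)$, the
observer-type protocol \eqref{obs} solves the consensus problem with respect
to $\Gamma(\Omega)$.
\item[c)] Some periodic protocol \eqref{gen} with $m=q$, of any order, solves
the consensus problem with respect to $\Gamma(\Omega)$.
\end{itemize}
In particular, b) holds for $\Gamma_{\le\delta}$ exactly when
$\delta<\delta^*$, with $\delta^*$ as in \eqref{star}. If the left side of a)
exceeds one, then no protocol \eqref{gen} with $m=q$, periodic or not,
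achieves even state consensus with respect to $\Gamma(\Omega)$. In case
\eqref{interval}, all assertions remain true if only undirected graphs are
admitted.
\end{theorem}

\begin{proof}
Assume a). For the disk, take $p(\sigma)=\sigma$ and $\kappa=\delta$. For the
interval, take
\[
p(\sigma)=T_d\Bigl(\frac{2\sigma-\alpha-\beta}{\beta-\alpha}\Bigr)\Big/
T_d\Bigl(\frac{2-\alpha-\beta}{\beta-\alpha}\Bigr),
\]
where $T_d$ is the Chebyshev polynomial. Its zeros are real, $p(1)=1$, and the
denominator equals $(\kappa(\Omega)^{-d}+\kappa(\Omega)^d)/2$. So \eqref{p}
holds with $\kappa=2^{1/d}\kappa(\Omega)$, and $\kappa\mu_q(A)<1$ for large
$d$. In both cases, Proposition \ref{region} and Lemma \ref{decomp} give b).
Clearly b) implies c). The remaining assertions follow from Theorem
\ref{converse}.
\end{proof}

\begin{remark}
One has $\mu_q(A)\le M(A)$, with equality exactly when $q=1$ or $A$ has at most
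one eigenvalue outside the unit circle, counted with multiplicity. For $q=1$,
the theorem shows that the radius $1/M(A)$ of \cite{ldc} cannot be enlarged by
dynamics or by time variation within the class \eqref{gen} with $m=1$. For
$q\ge2$, it removes the rank-one assumption and gives the optimal radius.
\end{remark}

\begin{remark}
The restriction $m=q$ in the theorem is necessary. For $m>q$, apply the theorem
to $\diag(A,0_{m-q})$, $[B^T,0]^T$ and $\diag(C,I_{m-q})$, with the added agent
states equal to zero. This produces a protocol \eqref{gen} for the original
agents whenever $\kappa(\Omega)\mu_m(A)<1$. Thus Theorem \ref{converse} is sharp
for every $m\ge q$.
\end{remark}

If periodicity is dropped, one gain serves the whole open disk of radius
$\delta^*$. In particular, the conclusion of \cite[Theorem 4.2]{ldc} for
neutrally stable agents extends, with a time-varying gain, to all agents with
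$\rho(A)\le1$.

\begin{corollary}
Let $(A,B,C)$ be stabilizable and detectable. There are $K$ and a real sequence
$L(k)$, possibly unbounded, such that \eqref{obs} solves the consensus problem
on every graph with $\max_{i\ge2}|\sigma_i|<\delta^*$. If $\rho(A)\le1$, these
are all graphs that contain a directed spanning tree.
\end{corollary}

\begin{proof}
Let $0<\delta_1<\delta_2<\cdots$ tend to $\delta^*$. By Proposition
\ref{region} and compactness, for each $l$ there is a finite string of gains
whose transition matrix has norm at most $1/2$ for $|\sigma|\le\delta_l$. Let
$c_l\ge1$ bound the transition matrices of its initial segments for
$|\sigma|\le1$. In stage $l=1,2,\dots$, repeat this string $b_l\ge1$ times,
where $2^{-b_l}c_{l+1}\le1/l$. Fix $l_0$. For $|\sigma|\le\delta_{l_0}$ and
$l\ge l_0$, one has $\|\Phi(k,\sigma)\|\le c/l$ throughout stage $l+1$, where
$c$ bounds the product over the stages before $l_0$. Lemma \ref{decomp} applies.
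If $\rho(A)\le1$, then $\delta^*=1$.
\end{proof}

By duality, the multi-input state feedback problem of \cite{yx,hylx} also has
an exact answer for periodic gains.

\begin{corollary}
Let $(A,B)$ be stabilizable, with $B$ of rank $m\ge1$, and let $\Omega$ be as in
\eqref{disk} or \eqref{interval}. There is a real periodic $K(k)$ such that
$u_i=K(k)\sum_jd_{ij}(x_i-x_j)$ solves the consensus problem with respect to
$\Gamma(\Omega)$ if and only if $\kappa(\Omega)\mu_m(A)<1$.
\end{corollary}

\begin{proof}
One may assume that $B$ has $m$ columns. The protocol has the form \eqref{gen}
with $C=I$, $H_1=K(k)$, $D_c=I$ and no protocol state, so Theorem
\ref{converse} gives necessity. For sufficiency, apply steps 2)--5) of
Algorithm \ref{alg2} to the detectable pair $(A^T,B^T)$, with $p$ as in the
proof of Theorem \ref{main}. Put $K(k)=L(\tau-1-k)^T$ for $0\le k<\tau$. The
product of the matrices $A+sBK(k)$ over one period is $\Phi(\tau,\sigma)^T$,
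which is Schur stable on $\Omega$. The argument of Lemma \ref{decomp}, with $x$
in place of $e$, gives consensus.
\end{proof}

\begin{example}
The agent of Example \ref{ex1} is already a cascade pair. Its first two
coordinates form a receiver, and the third is a donor. Here the idle steps can
be omitted. Serving the modes $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ in turn, for
one step each, leads to the gain of period three
\[
L(0)=\begin{bmatrix}0&0\\-8&-8\\1&0\end{bmatrix},\qquad
L(1)=\begin{bmatrix}0&4\\-4&-8\\0&-2\end{bmatrix},\qquad
L(2)=\begin{bmatrix}0&0\\-4&0\\0&-2\end{bmatrix}.
\]
The entry $1$ of $L(0)$ is the relay. Direct multiplication gives
\[
\Phi(3,\sigma)=\begin{bmatrix}
8\sigma&4\sigma&0\\
-16\sigma(1-\sigma^2)&-8\sigma&0\\
4\sigma^2(1-\sigma)&0&8\sigma^2\end{bmatrix},
\]
with eigenvalues $8\sigma^2$, $8\sigma^2$ and $-8\sigma^2$. The consensus region
is therefore the open disk of radius $\delta^*=1/\sqrt8\approx0.354$. By
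comparison, $1/M(A)=0.125$, and Example \ref{ex1} shows that no time-invariant
protocol \eqref{gen} with $m=2$ reaches $0.25$.
\end{example}

\section{Application to Formation Control}

As in \cite[Section 6]{ldc}, a formation is given by vectors
$\bar x_1,\dots,\bar x_N\in\R^n$ with $(A-I)(\bar x_i-\bar x_j)=0$ for all
$i,j$. It is achieved if $x_i(k)-x_j(k)\to\bar x_i-\bar x_j$. The formation
protocol is \eqref{obs} with $y_i-y_j$ replaced by
$y_i-y_j-C(\bar x_i-\bar x_j)$.

\begin{theorem}
Let $(A,B,C)$ be stabilizable and detectable, let $\Omega$ be as in
\eqref{disk} or \eqref{interval}, and suppose that
$\kappa(\Omega)\mu_q(A)<1$. With the gains of Theorem \ref{main}b), the
formation protocol achieves every such formation on every graph in
$\Gamma(\Omega)$.
\end{theorem}

\begin{proof}
Since $A(\bar x_i-\bar x_1)=\bar x_i-\bar x_1$, the variables
$x_i-\bar x_i+\bar x_1$ and $v_i$ satisfy \eqref{agent} and \eqref{obs}. The
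claim follows from Theorem \ref{main}.
\end{proof}

\section{Conclusions}

For stabilizable and detectable agents with $q$ independent outputs, the
observer-type protocol with a periodic gain solves the consensus problem with
respect to $\Gamma_{\le\delta}$ exactly when
$\delta\max\{\rho(A),M(A)^{1/q}\}<1$. The first term reflects that information
travels over one edge per step. The second reflects that the relative signal
has $q$ components. No common linear protocol with a relative signal of that
dimension has a larger threshold, and time-invariant protocols can have a
strictly smaller one. The construction needs a common clock and a fixed graph,
and it gives no bound on the period or on the size of the gain. The optimal
radius for a constant gain with several outputs is not determined here.

\end{document}
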